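# Zero Flux at Capacity: Minimax Detection, Localization and Estimation of Discrete Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing two distributions on $d$ coordinates with $q$ categories each takes order $q^{2d/3}$ samples in total variation. The recent Zero Flux discrepancy compares them instead through probability fluxes at the midpoint of a discrete bridge. However, its statistical guarantee depends on the unknown errors of two posterior networks, so its sample complexity has remained open. We determine the minimax separation rate of the Zero Flux two-sample problem for every sample size and dimension, up to a factor polynomial in $d$ and with no assumption on the distributions. The threshold is $\kappa_q^{2d/3}$ samples, where $\kappa_q=(q+3)/4$ for $q\le5$ and $\kappa_q=\sqrt{q-1}$ for $q\ge5$. Locating the changed coordinates has the same rate as detecting a change, while estimating the discrepancy has threshold $\kappa_q^d$. No symmetric bridge that copies coordinates from its endpoints has smaller thresholds. For every Euclidean embedding of the alphabet, $q$ replaces $\kappa_q$.

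## 1 Introduction

The cost of comparing two unstructured discrete distributions is well understood. On $K$ states, detecting a constant total variation distance takes order $K^{2/3}$ samples (Chan et al., 2014), and estimating the distance takes order $K/\log K$ (Valiant and Valiant, 2011). For categorical vectors, $K=q^d$.

Midpoint methods compare distributions through the field of a bridge between them (Wang et al., 2026a,b; Shlenskii et al., 2026). Zero Flux (Wang et al., 2026c) builds this bridge on the discrete space itself and splits the resulting discrepancy over coordinates. Its authors bound the estimation error in terms of the excess cross entropies of two learned posteriors, which are not themselves bounded. They also report that the discrete bridge performs better in high dimensions than a one-hot embedding.

This leaves three questions. How many samples does Zero Flux need? Does localization cost more than detection? Is there a provable gain from staying in the discrete space?

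The answers are governed by the number

$$
\kappa_q=\begin{cases}(q+3)/4,&q\le5,\\ \sqrt{q-1},&q\ge5.\end{cases}
$$

Its logarithm is the Shannon capacity, per coordinate, of the channel from one endpoint to the midpoint when the other endpoint is fixed. Since $\kappa_q<\sqrt q$, Zero Flux behaves like a problem on fewer than $\sqrt{q^d}$ states.

**Contributions.** We find the minimax rate for detection and localization at every sample size (Theorem 5.1). We show that the original estimator, trained until it memorizes the data, is nearly minimax for estimation (Theorem 5.3). We prove that the Zero Flux thresholds are optimal among native discrete bridges and exponentially smaller than those of any embedding of the alphabet (Theorem 5.4).

**Table 1: Sample thresholds.** Each entry is the base $\theta$ of a threshold $n=\theta^d$.

| | Zero Flux | Embedded Zero Flow | Binary data |
|---|---|---|---|
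| Detection | $\kappa_q^{2/3}$ | $q^{2/3}$ | $1.16$ against $1.59$ |
| Estimation | $\kappa_q$ | $q$ | $1.25$ against $2$ |

## 2 Background

Let $\mathcal V=\{0,\dots,q-1\}$ with $q\ge2$, and let $d\ge3$. The endpoints $X_0\sim P_0$ and $X_1\sim P_1$ are independent vectors in $\mathcal V^d$. Positive constants $c,C$ depend only on $q$ and may change between lines.

Write $d_H$ for Hamming distance, and $[x,y]$ for the set of words $z$ with $z_i\in\{x_i,y_i\}$ for all $i$. The *weight* of $y$ is $d_H(\mathbf0,y)$, and the elements of $[\mathbf0,y]$ are its *subwords*.

### 2.1 Midpoint Discrepancies

A *midpoint rule* consists of a kernel $W(z\mid x,y)=W(z\mid y,x)$ with finitely many outputs and a vector response $Y(z,x,y)=-Y(z,y,x)$. We assume $\|Y\|^2\le B$ wherever $W>0$. For $Z\sim W(\cdot\mid X_0,X_1)$, the field and discrepancy are

$$
F^*(z)=\mathbb E[Y\mid Z=z],\qquad D^*(P_0,P_1)=\mathbb E\|F^*(Z)\|^2 .
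$$

**Zero Flux** takes $Z$ uniform on $[X_0,X_1]$ and

$$
Y_{i,v}(z,x,y)=2\cdot\mathbf 1\{v\ne z_i\}\big(\mathbf 1\{y_i=v\}-\mathbf 1\{x_i=v\}\big).
$$

Here $\|Y_i\|^2=4\cdot\mathbf 1\{x_i\ne y_i\}$, so $B=4d$. The contribution of coordinate $i$ is $D_i^*=\mathbb E\|F_i^*(Z)\|^2$. Unless stated otherwise, we use this rule.

**A native rule** uses the same response with any symmetric kernel supported on $[x,y]$. Its copying decisions may be correlated and may depend on both endpoints.

**An embedded rule** is Zero Flow after applying a fixed injective map $\phi:\mathcal V\to\mathbb R^m$ to each coordinate. Thus $Z=(\phi(X_0)+\phi(X_1))/2$ and $Y=\phi(X_1)-\phi(X_0)$.

A nonempty set $U\subseteq[d]$ is an *irrelevant block* if $P_r=P_{0,U}\otimes P_{r,U^c}$ for $r=0,1$. Its members are *irrelevant coordinates*. Such a block has zero flux, and deleting it leaves the other contributions unchanged (Wang et al., 2026c, Theorem 3.4 and Proposition 4.2).

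### 2.2 Closeness Testing

For finite measures, let $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. This quantity is jointly convex and homogeneous, it decreases under channels, and $H$ is a metric. Put

$$
\varepsilon(K,n)=\min\big\{1,\ K^{1/2}n^{-3/4},\ K^{3/4}n^{-1}\big\}.
$$

**Theorem 2.1 (Diakonikolas and Kane, 2016; Daskalakis et al., 2018).** *There are absolute constants $c_0,C_0,K_0$ with the following property. Given $n$ samples from each of two distributions $\mu_0,\mu_1$ on $K$ points, some test distinguishes $\mu_0=\mu_1$ from $H^2(\mu_0,\mu_1)\ge C_0\varepsilon(K,n)$ with probability at least $2/3$. If $K\ge K_0$, no test does so with $c_0$ in place of $C_0$.*

This is the inverse of their sample complexity $\Theta(\min\{K^{2/3}\epsilon^{-4/3},K^{3/4}\epsilon^{-1}\})$ for the alternative $H^2\ge\epsilon$.

## 3 Levels of the Midpoint Bridge

### 3.1 Weights and Effective Alphabets

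Fix an endpoint $a$, and let the other endpoint be at distance $w$ from it. There are $A_u=\binom du(q-1)^u$ words at distance $u$ from $a$. Exactly $\binom wu$ of them are possible midpoints.

**Definition 3.1 (Level).** A *level* is a pair $(w,u)$ with $0\le u\le w\le d$. Its probability and effective alphabet size are

$$
\pi_{w,u}=2^{-w}\binom wu,\qquad M_{w,u}=A_u\Big/\binom wu .
$$

The largest alphabet that occurs with appreciable probability has size about $\kappa_q^d$.

**Proposition 3.2 (Capacity).** *Let $b=\max\{2,\kappa_q\}$.*

1. *For every $t>0$, each level satisfies $\pi_{w,u}\le e^{-t^2/(2d)}$ or $\pi_{w,u}M_{w,u}\le\kappa_q^d\,b^t$.*
2. *Some level has $w=2u\ge 2d/5-2$ and $M_{w,u}\ge d^{-C}\kappa_q^d$.*

### 3.2 Compression of the Bridge

Let $V_{a,i}$ be the channel that sends $y$ to $(Z,y_i)$, with $Z$ uniform on $[a,y]$. Let $G$ be the group generated by permutations of coordinates and relabelings of symbols within a coordinate. It has $d!\,(q!)^d$ elements.

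**Proposition 3.3 (Compression).** *For every level there is a map $\psi_{w,u}$ on $\mathcal V^d$ with at most $CdM_{w,u}$ values such that the following holds. Set $\Psi_{w,u,g,i}(y)=(\psi_{w,u}(gy),y_i)$. For all distributions $P,P'$ and all $a,i$,*

$$
H^2(PV_{a,i},P'V_{a,i})\le\sum_{w,u}\pi_{w,u}\max_{g\in G}H^2\big(\Psi_{w,u,g,i}P,\ \Psi_{w,u,g,i}P'\big),
$$

*where $\Psi P$ denotes the image of $P$ under $\Psi$.*

Both propositions are proved in Appendix B. The maps do not depend on the distributions. Any difference visible at the midpoint therefore appears in one of a fixed list of coarse histograms.

## 4 Sample-Based Comparison

### 4.1 Detection, Localization and Estimation

We observe $n$ independent samples from each of $P_0$ and $P_1$.

**Definition 4.1 (Minimax Quantities).**

- The *detection radius* $\rho^{\rm det}_{n,d}$ is the infimum of those $\rho>0$ for which some test distinguishes $P_0=P_1$ from $D^*\ge\rho$ with probability at least $2/3$.
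- The *localization radius* $\rho^{\rm loc}_{n,d}$ is the infimum of those $\rho>0$ for which some procedure returns a set $\widehat S$ with the following guarantee. For every pair $(P_0,P_1)$, with probability at least $2/3$, $\widehat S$ contains all $i$ with $D_i^*\ge\rho$ and no irrelevant coordinate.
- The *estimation risk* is $\mathcal R_{n,d}=\inf_T\sup_{P_0,P_1}\mathbb E|T-D^*|$.

Rejecting when $\widehat S\ne\varnothing$ shows that $\rho^{\rm det}_{n,d}\le d\,\rho^{\rm loc}_{n,d}$.

### 4.2 Procedures

**Localization.** For each nonempty $U\subseteq[d]$, let $P_r^U=P_{0,U}\otimes P_{r,U^c}$. We obtain a sample from $P_r^U$ by splicing two independent observations.

For every $r,w,u,g,i$, apply the test of Theorem 2.1 to the images of $P_r$ and $P_r^U$ under $\Psi_{w,u,g,i}$. Decide each test by a majority vote over $\lceil Cd\log d\rceil$ disjoint batches. Accept $U$ if none of its tests rejects, and return the coordinates that belong to no accepted set.

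**Estimation.** Let $\widehat D_n=D^*(\widehat P_0,\widehat P_1)$ be the discrepancy between the empirical measures. It is the estimator of Wang et al. (2026c) when unrestricted posterior heads minimize the training loss over all pairs and masks, and the number of evaluation midpoints tends to infinity.

## 5 Theoretical Analysis

Our main result says that the Zero Flux two-sample problem is as hard as its hardest level. Define

$$
r_{n,d}=\max_{0\le u\le w\le d}\ \pi_{w,u}\,\min\left\{1,\ \frac{M_{w,u}^{1/2}}{n^{3/4}},\ \frac{M_{w,u}^{3/4}}{n}\right\}.
$$

**Theorem 5.1 (Minimax Detection and Localization).** *For all $n\ge1$ and $d\ge3$,*

$$
d^{-C}r_{n,d}\ \le\ \rho^{\rm det}_{n,d}\ \le\ d\,\rho^{\rm loc}_{n,d}\ \le\ d^{C}r_{n,d}.
$$

The proof is in Appendix C. The upper bound comes from Proposition 3.3. For the lower bound, we place an arbitrary closeness problem on a code of about $M_{w,u}$ words. Two extra coordinates mark the midpoints that mix a codeword with a fixed anchor, which removes interference from all other pairs.

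When few coordinates are relevant, the ambient dimension enters only through its logarithm.

**Corollary 5.2 (Sparse Changes).** *Let $3\le k\le d$. Over pairs with an irrelevant block of size at least $d-k$, the localization radius is at most $k^C(\log d)\,r_{n,k}$.*

The irrelevant block may have arbitrary internal dependence.

For estimation, define

$$
e_{n,d}=\max_{0\le u\le w\le d}\pi_{w,u}\min\{1,\ M_{w,u}/n\}.
$$

**Theorem 5.3 (Minimax Estimation).** *For all $n\ge1$ and $d\ge3$,*

$$
d^{-C\log d}\big(e_{n,d}+n^{-1/2}\big)\ \le\ \mathcal R_{n,d}\ \le\ \sup_{P_0,P_1}\mathbb E|\widehat D_n-D^*|\ \le\ 64d(d+1)^2e_{n,d}+\frac{20d}{\sqrt n}.
$$

The proof is in Appendix D. The bias of $\widehat D_n$ is controlled by the probability of identifying which training point produced a midpoint. In the worst case, no architecture or regularizer improves the error by more than a quasi-polynomial factor.

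**Theorem 5.4 (Sharp Thresholds and Optimality of the Bridge).** *Fix $\theta>1$, let $n=\lceil\theta^d\rceil$, and let $d\to\infty$.*

1. *For Zero Flux, both radii decay exponentially in $d$ if $\theta>\kappa_q^{2/3}$. The risk $\mathcal R_{n,d}$ decays exponentially if $\theta>\kappa_q$.*
2. *For every sequence of native rules, including Zero Flux, eventually $\rho^{\rm det}_{n,d}\ge cd$ if $\theta<\kappa_q^{2/3}$, and $\mathcal R_{n,d}\ge cd$ if $\theta<\kappa_q$.*
3. *For every embedded rule, the statements about $\rho^{\rm det}_{n,d}$ and $\mathcal R_{n,d}$ in parts 1 and 2 hold with $q$ in place of $\kappa_q$. Here $c$ also depends on $\phi$.*

The proof is in Appendix E. Since $D^*\le4d$ for native rules, the error below the threshold is a constant fraction of the whole range.

**Remark 5.5.** Each rule is judged on its own discrepancy. The discrete midpoint is a randomized rounding of the one-hot midpoint, so Zero Flux is at most four times one-hot Zero Flow. Theorem 5.4 quantifies the samples saved by using the weaker discrepancy, which still identifies $P_0=P_1$.

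## 6 Related Work

**Comparison through bridges.** Shlenskii et al. (2026) give the quadratic variational formula used in Appendix A. Wang et al. (2026b) analyze the level and power of a flow-based test for a fixed witness. English et al. (2026) obtain minimax $L^2$ rates for a time-reflection test over Sobolev classes in fixed dimension. Our results concern growing dimension and assume no smoothness. The notion of an irrelevant block also appears in Mitsuzawa et al. (2023).

**Smoothed functionals and channel coding.** The closest earlier argument is that of Goldfeld et al. (2020). They use capacity-achieving codes to prove an exponential lower bound for estimating Gaussian-smoothed entropy, and our lower bounds borrow this use of codes. Hore and Barber (2026) study distribution-free inference for blurred total variation. Han and Verdú (1993) showed that capacity governs the approximation of channel outputs. Proposition 3.3 adapts the type-by-type simulation behind the reverse Shannon theorem (Bennett et al., 2002).

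**Estimation techniques.** We use leave-one-out stability (Bousquet and Elisseeff, 2002) and moment-matching priors (Valiant and Valiant, 2011; Wu and Yang, 2016).

## 7 Conclusions

We determined the distribution-free cost of detection, localization and estimation with Zero Flux. The first two share a minimax rate, and the third has an exponentially larger threshold. The independent coin flips of the original bridge give the best thresholds among native rules.

The results are worst-case, and the localization procedure runs $e^{O(d\log d)}$ tests. Its guarantee against false flags covers irrelevant coordinates. Whether the same rate can protect every coordinate with $D_i^*=0$ remains open.

## References

- Bennett, C. H., Shor, P. W., Smolin, J. A., and Thapliyal, A. V. (2002). Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*.
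- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
- Daskalakis, C., Kamath, G., and Wright, J. (2018). Which distribution distances are sublinearly testable? *SODA*.
- Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- English, E., Fukumizu, K., and Suzuki, T. (2026). Two-sample testing via generative processes. arXiv:2610.08277.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hore, R. and Barber, R. F. (2026). Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.
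- Mitsuzawa, K., Kanagawa, M., Bortoli, S., Grossi, M., and Papotti, P. (2023). Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv preprint.
- Shlenskii, D., Gushchin, N., Novitskiy, L., Dylov, D. V., and Korotin, A. (2026). Midpoint generative models. arXiv:2605.29920.
- Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.
- Wang, Y., Wang, L., Liu, S., and Suzuki, T. (2026a). Zero-flow encoders. arXiv:2602.00797.
- Wang, Y., Wang, L., Liu, S., and Suzuki, T. (2026b). Zero-flow two-sample tests. arXiv:2607.21542.
- Wang, L., Wang, Y., Liu, S., and Suzuki, T. (2026c). Zero Flux: Flow-based comparison of high-dimensional discrete distributions. arXiv:2610.01472.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

## A Inequalities for Midpoint Rules

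For a finite measure $\gamma$ on endpoint pairs, write

$$
\gamma[\ell]=\sum_{x,y,z}\gamma(x,y)W(z\mid x,y)\,\ell(z,x,y).
$$

Let $p_\gamma(z)$ be the midpoint mass at $z$. Let $F_\gamma(z)$ be the weighted mean of $Y$ there, with $F_\gamma(z)=0$ if $p_\gamma(z)=0$. Put $D(\gamma)=\sum_zp_\gamma(z)\|F_\gamma(z)\|^2$. For a field $f$ with $\|f\|^2\le B$, put

$$
\ell_f=2\langle f(z),Y\rangle-\|f(z)\|^2\in[-3B,B].
$$

The next three lemmas hold for every rule. They also hold for a single Zero Flux coordinate, with $B=4$.

**Lemma A.1 (Variational form).** *We have $D(\gamma)=\max_f\gamma[\ell_f]$, attained at $F_\gamma$. Hence $D$ is convex and homogeneous, and $|D(\gamma)-D(\gamma')|\le3B\|\gamma-\gamma'\|_1$.*

*Proof.* Completing the square gives $\gamma[\ell_f]=D(\gamma)-\sum_zp_\gamma\|f-F_\gamma\|^2$. ∎

**Lemma A.2 (Adding mass).** *Let $\gamma\le\gamma'$ and $p_{\gamma'}(z)>0$. Let $\omega(z)=1-p_\gamma(z)/p_{\gamma'}(z)$ be the share of the added mass at $z$. Then $\ell_{F_{\gamma'}}-\ell_{F_\gamma}\le8B\omega(z)$ at $z$.*

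*Proof.* We have $F_{\gamma'}=(1-\omega)F_\gamma+\omega F_{\gamma'-\gamma}$, so $\|F_{\gamma'}-F_\gamma\|\le2\omega\sqrt B$. By concavity of $\ell_f$ in $f$, the difference is at most $2\langle F_{\gamma'}-F_\gamma,\,Y-F_\gamma\rangle\le8B\omega$. ∎

**Lemma A.3 (Distance from a null).** *Let $Q,Q'$ be two laws of $(Z,Y)$ with $\mathbb E_{Q'}[Y\mid Z]=0$. The discrepancy under $Q$ is at most $18B\,H^2(Q,Q')$.*

*Proof.* Let $F$ be the field under $Q$, and let $\Sigma=\int\|F\|^2\,d(Q+Q')$. Then $\Sigma=\int\ell_F\,d(Q-Q')$, and $\ell_F^2\le9B\|F\|^2$. By Cauchy–Schwarz,

$$
\Sigma^2\le H^2(Q,Q')\cdot2\int\ell_F^2\,d(Q+Q')\le18B\,\Sigma\,H^2(Q,Q').
$$

The discrepancy is at most $\Sigma$. ∎

**Lemma A.4 (Parametric bounds).** *For Zero Flux, $\rho^{\rm det}_{n,d}\ge1/(2n)$ and $\mathcal R_{n,d}\ge cn^{-1/2}$.*

*Proof.* Take $P_0=\delta_{\mathbf0}$ and $P_1=(1-p)\delta_{\mathbf0}+p\,\delta_{(1,0,\dots,0)}$. Direct calculation gives $D^*=4p/(2-p)$, whose slope is at least $2$. Apply Le Cam's two-point argument to $p\in\{0,\frac1{4n}\}$ and to $p\in\{\frac12,\frac12+\frac1{8\sqrt n}\}$. ∎

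## B Proofs for the Levels

### B.1 Proof of Proposition 3.2

If $2u-w\ge t$, Hoeffding's inequality gives $\pi_{w,u}\le e^{-t^2/(2d)}$. Otherwise we bound $\pi_{w,u}M_{w,u}=2^{-w}A_u$.

- For $q\le5$, the binomial theorem gives $A_u4^{-u}\le\kappa_q^d$. Hence $2^{-w}A_u\le\kappa_q^d\,2^{2u-w}$.
- For $q\ge5$, we have $A_u\le2^d\kappa_q^{2u}$ and $\kappa_q\ge2$. Hence $2^{-w}A_u\le\kappa_q^d\,\kappa_q^{2u-w}$.

This proves part 1.

For part 2, let $\alpha=\min\{\frac12,\frac{q-1}{q+3}\}\ge\frac15$, $u=\lfloor\alpha d\rfloor$ and $w=2u$. By Stirling's formula,

$$
M_{w,u}\ge A_u4^{-u}\ge d^{-C}\left[\frac{((q-1)/4)^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\right]^d=d^{-C}\kappa_q^d.\qquad∎
$$

### B.2 Proof of Proposition 3.3

**Step 1: a covering code.** Fix a level and write $M=M_{w,u}$. A uniform word of weight $u$ is a subword of a given word of weight $w$ with probability $1/M$. By a union bound, some list of $\lceil M(d\log q+1)\rceil$ words of weight $u$ contains a subword of every word of weight $w$. Let $\psi_{w,u}(y)$ be such a listed subword if $y$ has weight $w$, and a dummy symbol otherwise.

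**Step 2: exact simulation.** Let $g$ be uniform among the elements of $G$ with $ga=\mathbf0$, and let $d_H(a,y)=w$. The word $g^{-1}\psi_{w,u}(gy)$ lies in $[a,y]$ at distance $u$ from $a$.

Its law is invariant under the subgroup fixing $a$ and $y$. This subgroup acts transitively on the $\binom wu$ such words, so the law is uniform. Therefore

$$
PV_{a,i}=\sum_{w,u}\pi_{w,u}\,\mathbb E_g\,Q_{w,u,g}(P).
$$

Here $Q_{w,u,g}(P)$ is the image, under $y\mapsto(g^{-1}\psi_{w,u}(gy),y_i)$, of the restriction of $P$ to $\{y:d_H(a,y)=w\}$.

Up to relabeling, $Q_{w,u,g}(P)$ is $\Psi_{w,u,g,i}P$ with the dummy values deleted. Convexity and homogeneity of $H^2$ give the claim. ∎

### B.3 Changing the Dimension

Let $d'\in\{d-1,d-2\}$. A level $(w,u)$ in dimension $d$ gives the level $(\min\{w,d'\},\min\{u,d'\})$ in dimension $d'$. Every argument of the binomial coefficients moves by at most two, so $\pi$ and $M$ change by factors of at most $d^C$. Hence

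$$
r_{n,d}\le d^Cr_{n,d-2},\qquad e_{n,d}\le d^Ce_{n,d-1}.\tag{1}
$$

## C Detection and Localization

### C.1 Proof of Theorem 5.1

Steps 1 and 2 give the upper bound, and Steps 3 and 4 give the lower bound.

**Step 1: all tests are correct.** Split each sample into three parts. One part supplies $P_r$ and the other two supply the spliced samples, so the two inputs of each test are independent.

There are at most $e^{Cd\log d}$ tests. Hoeffding's inequality and a union bound show that, with probability at least $2/3$, all majority votes obey the guarantee of Theorem 2.1. We work on this event.

If the batches are empty, then $n\le Cd\log d$. The upper bound is then trivial, since $r_{n,d}\ge1/n$ and $\rho^{\rm loc}_{n,d}\le4$. Otherwise each batch has size $n'\ge n/(Cd\log d)$, and

$$
C_0\,\varepsilon(CdM_{w,u},n')\le d^C\varepsilon(M_{w,u},n).
$$

Every irrelevant block is accepted, so no irrelevant coordinate is returned. By Proposition 3.3, every accepted $U$ satisfies

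$$
H^2(P_rV_{a,i},P_r^UV_{a,i})\le d^Cr_{n,d}\qquad\text{for all }r,a,i.\tag{2}
$$

**Step 2: accepted coordinates have small flux.** Let $U$ be accepted and let $i\in U$. Consider the laws of $(Z,Y_i)$ under the three pairs

$$
(P_0,P_1),\qquad(P_0^U,P_1),\qquad(P_0^U,P_1^U).
$$

Consecutive pairs share the law of one endpoint. Given its value $a$, the variable $(Z,Y_i)$ is a function of the output of $V_{a,i}$ at the other endpoint. By convexity and (2), consecutive laws are within $d^Cr_{n,d}$ in $H^2$.

For the last pair, $U$ is an irrelevant block, so the flux at $i$ vanishes. The triangle inequality and Lemma A.3 give $D_i^*\le d^Cr_{n,d}$. Every coordinate with a larger contribution is therefore returned.

**Step 3: a packing code.** Fix a level in dimension $d-2$, with parameters $\pi$ and $M$. Draw $\lceil M/4\rceil$ independent uniform words of weight $w$. Call a weight-$u$ subword of one of them *private* if it is a subword of none of the others.

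Each such subword fails to be private with probability at most $1/4$. By Markov's inequality, in some draw at least half of the words have at least $\frac12\binom wu$ private subwords. Keep these words as $c_1,\dots,c_K$, where $K\ge M/8$.

**Step 4: embedding a closeness problem.** Given distributions $\mu_0,\mu_1$ on this code, define laws on $\mathcal V^2\times\mathcal V^{d-2}$ by

$$
P_r=\tfrac12\,\delta_{(0,0,\mathbf0)}+\tfrac12\,\delta_{(1,1)}\otimes\mu_r .
$$

Samples from $P_r$ can be simulated from samples of $\mu_r$, and $\mu_0=\mu_1$ implies $P_0=P_1$.

A midpoint $(0,1,z')$ can arise only from the anchor $(0,0,\mathbf0)$ and one codeword. If $z'$ is private to $c_k$, this midpoint has mass $2^{-w}(\mu_0(c_k)+\mu_1(c_k))/16$. The two orders of the endpoints give opposite responses, so its flux in the first coordinate has norm

$$
\frac{2\,|\mu_1(c_k)-\mu_0(c_k)|}{\mu_0(c_k)+\mu_1(c_k)} .
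$$

Summing over private subwords, with the convention $0/0=0$, gives

$$
D^*(P_0,P_1)\ge\frac\pi8\sum_k\frac{(\mu_1(c_k)-\mu_0(c_k))^2}{\mu_0(c_k)+\mu_1(c_k)}\ge\frac\pi8\,H^2(\mu_0,\mu_1).
$$

If $K\ge K_0$, Theorem 2.1 yields $\rho^{\rm det}_{n,d}\ge c\,\pi\,\varepsilon(M,n)$. If $K<K_0$, then $\pi\varepsilon(M,n)\le C/n$, and Lemma A.4 yields the same bound. Maximizing over levels and applying (1) completes the proof. ∎

### C.2 Proof of Corollary 5.2

Run the procedure on the marginals of every set $T$ of $k$ coordinates, and return the union of the outputs. There are at most $e^{Ck\log d}$ tests, so $Ck\log d$ batches suffice. Steps 1 and 2 then give the radius $k^C(\log d)\,r_{n,k}$ for all $T$ simultaneously.

An irrelevant coordinate remains irrelevant in every marginal that contains it, so it is never returned. Some $T$ contains the complement of the large irrelevant block. For that $T$, the contributions of the coordinates outside the block equal their values in the full model. ∎

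## D Proof of Theorem 5.3

### D.1 Upper Bound

For any midpoint rule, define the identification probability

$$
\mathsf S_n=\max_{a,x_1,\dots,x_n}\frac1n\sum_z\max_jW(z\mid a,x_j).
$$

We claim that

$$
\mathbb E|\widehat D_n-D^*|\le16B\,\mathsf S_n+5B/\sqrt n.\tag{3}
$$

**Step 1: bias.** Convexity gives $\mathbb E\widehat D_n\ge D^*$. Let $\widehat F$ be the empirical field, and let $Z$ be a midpoint of the first observations $X_{0,1},X_{1,1}$. By symmetry,

$$
\mathbb E\widehat D_n=\mathbb E\,\ell_{\widehat F}(Z,X_{0,1},X_{1,1}).
$$

Delete all pairs that use either of these two observations. The resulting field is independent of them, so its expected score $\ell$ is at most $D^*$ by Lemma A.1.

Let $\omega_{r,j}(z)$ be the share of the empirical midpoint mass at $z$ that comes from pairs using observation $j$ of sample $r$. Lemma A.2 gives

$$
\mathbb E\widehat D_n-D^*\le8B\,\mathbb E\big[\omega_{0,1}(Z)+\omega_{1,1}(Z)\big].
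$$

Since $\sum_j\omega_{0,j}(z)=1$, symmetry gives

$$
\mathbb E\,\omega_{0,1}(Z)=\mathbb E\,\frac1{n^2}\sum_{k,z}\sum_jW(z\mid X_{0,j},X_{1,k})\,\omega_{0,j}(z)\le\mathsf S_n .
$$

The same bound holds for $\omega_{1,1}$.

**Step 2: variance.** By Lemma A.1, replacing one observation changes $\widehat D_n$ by at most $6B/n$. The bounded-differences variance inequality gives $\operatorname{Var}\widehat D_n\le18B^2/n$. This proves (3).

**Step 3: Zero Flux.** By symmetry we may take $a=\mathbf0$. The words $x_j$ of weight $w$ have at most $\min\{n\binom wu,A_u\}$ distinct subwords of weight $u$, and each has kernel value $2^{-w}$. Summing over levels gives $\mathsf S_n\le(d+1)^2e_{n,d}$. Substituting $B=4d$ in (3) proves the upper bound.

### D.2 Two Indistinguishable Priors

Write $|\cdot|$ for total mass. Fix a measure $\lambda$ on $\mathcal V^d$ with $|\lambda|\in[\frac12,1]$, a probability measure $\mu$, and $\eta\in(0,1]$. For a finitely supported measure $\nu$ on $[0,1]$, define the random measure

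$$
\Xi_\nu=\lambda+\eta\,\nu(0)\,\mu+\sum_{t>0}t\,\Pi_t ,
$$

where the $\Pi_t$ are independent Poisson random measures with intensities $\eta\,\nu(t)\mu/t$. Each point of $\Pi_t$ is an *atom* of mass $t$.

**Lemma D.1 (Moment matching).** *Let $L\ge1$ be an integer, $0<\xi\le\frac14$, $0<\tau\le1/(200nL^2)$ and $s=\xi\tau$. There are measures $\nu_-,\nu_+$ of equal mass, at most $2$, with the following properties.*

1. *$\nu_-$ is supported on $\{j^2\tau:0\le j\le L\}$, with $1-2\xi\le\nu_-(0)\le1$ and $\nu_-(j^2\tau)\le2\xi/j^2$ for $j\ge1$.*
2. *$\nu_+$ is supported on $[s,L^2\tau]$, with $\nu_+(s)=1$.*
3. *Fix $P_0$, and put $\Phi(\Xi)=D(P_0\otimes\Xi)$ and $\Xi_\pm=\Xi_{\nu_\pm}$. For every midpoint rule,*

$$
\mathbb E\Phi(\Xi_+)-\mathbb E\Phi(\Xi_-)\le6\,\mathcal R_{n,d}+15B\sqrt{nL}\,2^{-L}.
$$

*Proof.* **Step 1: the priors.** Let $\lambda_0,\dots,\lambda_L$ be the Lagrange weights at $\xi$ for the nodes $0,1,4,\dots,L^2$. Then $\lambda_0=\prod_{k=1}^L(1-\xi/k^2)\in[1-2\xi,1]$. For $j\ge1$,

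$$
|\lambda_j|\le\frac\xi{j^2}\prod_{\substack{1\le k\le L\\k\ne j}}\frac{k^2}{|k^2-j^2|}=\frac\xi{j^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{2\xi}{j^2}.
$$

Set

$$
\nu_-=\sum_j\max\{\lambda_j,0\}\,\delta_{j^2\tau},\qquad\nu_+=\delta_s+\sum_j\max\{-\lambda_j,0\}\,\delta_{j^2\tau}.
$$

Their moments of orders $0,\dots,L$ agree, and their mass is at most $1+4\xi$. This gives parts 1 and 2.

**Step 2: the data laws are close.** Put $m=8nL$, and observe a Poisson process with intensity $m\Xi_\nu$. Apart from the common contribution of $\lambda$, it consists of clusters of $k\ge1$ identical points. The clusters of size $k$ form independent Poisson processes with intensities $\Lambda_k\mu$, where

$$
\Lambda_k=\eta m\int e^{-mt}\frac{(mt)^{k-1}}{k!}\,d\nu(t).
$$

Expand the exponential and cancel the matched moments. The total variation distance between the two data laws is at most

$$
\sum_k|\Lambda_k^+-\Lambda_k^-|\le2m\sum_{r>L}\frac{(2mL^2\tau)^r}{r!}\le2m\sum_{r>L}4^{-r}\le m4^{-L}.
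$$

**Step 3: reduction to estimation.** Let $T\in[0,B]$ be an estimator with worst-case risk $R$. Its samples from the known $P_0$ can be simulated.

Let $N$ be the number of observed points. If $N\ge n$, apply $T$ to $n$ randomly chosen points and set $T'=NT/m$. Otherwise set $T'=0$. Given $\Xi$ and $N\ge n$, the chosen points are independent with law $\Xi/|\Xi|$.

Since $|\Xi|\ge\frac12$, we have $\mathbb P(N<n\mid\Xi)\le2^ne^{-m/4}\le2^{-L}$. Homogeneity of $\Phi$ then gives

$$
\big|\mathbb E[T'\mid\Xi]-\Phi(\Xi)\big|\le|\Xi|R+B2^{-L}.
$$

Moreover $\mathbb E|\Xi|\le3$ and $\operatorname{Var}|\Xi|\le2$, so $\mathbb E(T')^2\le16B^2$. By optimal coupling and Cauchy–Schwarz, the means of $T'$ under the two priors differ by at most $4B\sqrt m\,2^{-L}$. Adding these errors and taking the infimum over $T$ proves part 3. ∎

### D.3 Lower Bound

By Lemma A.4 and (1), it suffices to prove $\mathcal R_{n,d}\ge d^{-C\log d}e_{n,d-1}$ when $e_{n,d-1}>n^{-1/2}$. Since $e_{n,d-1}\le q^d/n$, in this case $n\le q^{2d}$ and $e_{n,d-1}\ge q^{-d}$. Levels and the numbers $A_k$ below refer to dimension $d-1$.

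**Step 1: choice of level.** Among the maximizers of $2^{-w}\min\{\binom wu,A_u/n\}$, take one with the smallest $w$. Then $w\le2u$, since otherwise $(w-1,u)$ is at least as good. Thus $u\ge1$, because the level $(0,0)$ has value $1/n$.

Also $A_{u-1}\le A_u/2$, since otherwise $(w-1,u-1)$ is at least as good. The ratio $A_{k-1}/A_k$ increases with $k$. Consequently, for every $j\ge1$,

$$
\sum_{k\le u-j}A_k\le2^{1-j}A_u,\qquad\binom wk\le d^j\binom wu\quad\text{for }k>u-j.\tag{4}
$$

Write $M=M_{w,u}$ and $h=2^{-w}A_u$. Apply Lemma D.1 with

$$
\lambda=P_0=\mathrm{Unif}\{0,1\}\otimes\delta_{\mathbf0},\qquad\mu=\mathrm{Unif}\{0,1\}\otimes\mathrm{Unif}\{\text{words of weight }w\},
$$

and with $\tau=\min\{1/M,\,1/(200nL^2)\}$ and $\eta=sM$. We choose $L$ and $\xi$ in Step 4. The measures $\Xi_\pm$ have the same mean $\bar\Xi$.

**Step 2: the first prior raises the discrepancy.** The first coordinate is irrelevant for $P_0$ and $\bar\Xi/|\bar\Xi|$, so it contributes nothing to $\Phi(\bar\Xi)$. The other contributions are convex. Hence $\mathbb E\Phi(\Xi_+)-\Phi(\bar\Xi)$ is at least the expected contribution of the first coordinate under $\Xi_+$.

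Fix $z'$ of weight $u$. The number of atoms $(y_1,y')$ with $z'\in[\mathbf0,y']$ is Poisson with mean $\sum_ts\,\nu_+(t)/t\in[1,2]$. It equals one with probability at least $1/4$.

In that case the midpoint $(1-y_1,z')$ has mass at least $s2^{-w}/4$ and determines both endpoints. Its flux in the first coordinate has squared norm $4$. Summing over $z'$ gives

$$
\mathbb E\Phi(\Xi_+)-\Phi(\bar\Xi)\ge sh/4.\tag{5}
$$

**Step 3: the second prior raises it less.** Write $\Xi=\Xi_-$. Let $g_\Xi(y)$ be the mean of $\ell_f(Z,X_0,y)$ with $f=F_{P_0\otimes\Xi}$, where $X_0\sim P_0$ and $Z\sim W(\cdot\mid X_0,y)$. Lemma A.1 gives

$$
\Phi(\Xi)-\Phi(\bar\Xi)\le\int g_\Xi\,d(\Xi-\bar\Xi).
$$

A Poisson variable $N$ satisfies $\mathbb E[Nf(N)]=\mathbb E[N]\,\mathbb E f(N+1)$. Applying this to each count $\Pi_t(y)$, and then using Lemma A.2, gives

$$
\mathbb E\Phi(\Xi)-\Phi(\bar\Xi)\le\sum_{t>0}\eta\,\nu_-(t)\,\mathbb E\big[g_{\Xi+t\delta_y}(y)-g_\Xi(y)\big]\le8B\sum_{t>0}\eta\,\nu_-(t)\,\mathbb E\,\omega_t .
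$$

Here $y\sim\mu$, and $\omega_t$ is the share of the added atom at a midpoint of $X_0$ and $y$.

Suppose the last $d-1$ coordinates of this midpoint have weight $k$, which happens with probability $2^{-w}\binom wk$. The added atom contributes mass at most $t2^{-w}$ there. The component $\eta\,\nu_-(0)\mu$ contributes at least $\eta\,2^{-w}\binom wk/(4A_k)$. Splitting the sum at $k=u-j$ and using (4),

$$
\eta\,\mathbb E\,\omega_t\le2^{-w}\sum_{k=0}^w\min\Big\{\eta\binom wk,\ 4tA_k\Big\}\le h\big(8t\,2^{-j}+s\,d^{j+1}\big).
$$

Since $\sum_tt\,\nu_-(t)\le2Ls$ and $\sum_{t>0}\nu_-(t)\le4\xi$, we obtain

$$
\mathbb E\Phi(\Xi_-)-\Phi(\bar\Xi)\le8B\,sh\,\big(16L\,2^{-j}+4\xi d^{j+1}\big).\tag{6}
$$

**Step 4: choice of parameters.** Take $j=\lceil\log_2(2^{11}BL)\rceil$ and $\xi=1/(2^9Bd^{j+1})$. The right side of (6) is then at most $sh/8$. Combining this with (5) and Lemma D.1,

$$
6\,\mathcal R_{n,d}+15B\sqrt{nL}\,2^{-L}\ \ge\ \frac{sh}8\ \ge\ \frac{\xi\,e_{n,d-1}}{1600L^2}.
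$$

Recall that $n\le q^{2d}$ and $e_{n,d-1}\ge q^{-d}$, while $\log(1/\xi)=O(\log d\,\log(dL))$. Take $L=C'd$ for a sufficiently large integer $C'$ depending only on $q$. The second term on the left is then at most half of the right side, and $\xi\ge d^{-C\log d}$. ∎

## E Proof of Theorem 5.4

**Step 1: upper bounds.** Proposition 3.2 and the inequality $\pi M^{1/2}\le(\pi M)^{1/2}$ give, for every $t>0$,

$$
r_{n,d}\le e^{-t^2/(2d)}+\frac{(\kappa_q^db^t)^{1/2}}{n^{3/4}},\qquad e_{n,d}\le e^{-t^2/(2d)}+\frac{\kappa_q^db^t}n .
$$

Take $t$ to be a small multiple of $d$. Theorems 5.1 and 5.3 then prove part 1.

For an embedded rule, take $B=d\max_{v,v'}\|\phi(v)-\phi(v')\|^2$. Lemma A.3, applied with the null pair $(P_0,P_0)$, gives $D^*\le18B\,H^2(P_0,P_1)$. Hence $\rho^{\rm det}_{n,d}\le18BC_0\,\varepsilon(q^d,n)$. Also $\mathsf S_n\le q^d/n$ in (3). These are the upper bounds in part 3.

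**Step 2: codes for both kinds of rule.** For large $d$ we construct words $a,c_1,\dots,c_K$ and disjoint output sets $O_1,\dots,O_K$ such that, for a constant $\beta\in(0,1]$:

- $W(O_k\mid a,c_k)\ge\frac14$;
- $W(O_k\mid a,y)=0$ for $y=a$ and for $y=c_l$ with $l\ne k$;
- $\|Y(z,a,c_k)\|^2\ge\beta B$ for $z\in O_k$.

For an embedded rule, take $a=\mathbf0$ and all words of weight at least $d/2$. Let $O_k$ consist of the single midpoint of $a$ and $c_k$. Injectivity of $\phi$ gives the three properties, with $K\ge q^d/2$.

For a native rule, take the level $w=2u$ from Proposition 3.2, and write $M=M_{w,u}$. Draw $a$ uniformly from $\mathcal V^d$. Then draw $\lceil M/4\rceil$ words $c_k$ independently and uniformly at distance $w$ from $a$. Set

$$
O_k=[a,c_k]\setminus\Big(\{a\}\cup\bigcup_{l\ne k}[a,c_l]\Big).
$$

Let $Z\sim W(\cdot\mid a,c_k)$. The pair $(a,c_k)$ is exchangeable and $W$ is symmetric. Thus $d_H(a,Z)$ and $d_H(c_k,Z)$ have the same law. Their sum is $2u$, so $d_H(a,Z)\ge u$ with probability at least $\frac12$.

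On this event, choose a point of $[a,Z]$ at distance $u$ from $a$. For $l\ne k$, it lies in $[a,c_l]$ with probability $1/M$, and it must do so if $Z\in[a,c_l]$. Therefore

$$
\mathbb E\,W(O_k\mid a,c_k)\ge\tfrac12\cdot\tfrac34=\tfrac38 .
$$

In some draw, at least one sixth of the words satisfy $W(O_k\mid a,c_k)\ge\frac14$. Keeping these gives $K\ge d^{-C}\kappa_q^d$. Since $\|Y\|^2=4w$, we may take $\beta=\frac14$.

**Step 3: the discrepancy on a code.** Let $\mu_0,\mu_1$ be finite measures on the code, let $\eta\le\frac12$, and put $P_r=(1-\eta)\delta_a+\eta\mu_r$. By Lemma A.1, deleting the pairs of two codewords changes $D(P_0\otimes P_1)$ by at most $3B\eta^2|\mu_0||\mu_1|$.

After this deletion, only $(a,c_k)$ and $(c_k,a)$ reach $O_k$, and their responses are opposite. Hence

$$
D(P_0\otimes P_1)\ge\frac{\eta\beta B}8\sum_k\frac{(\mu_1(c_k)-\mu_0(c_k))^2}{\mu_0(c_k)+\mu_1(c_k)}-3B\eta^2|\mu_0||\mu_1|.\tag{7}
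$$

**Step 4: detection.** Suppose $n\le K^{2/3}$, so that $\varepsilon(K,n)=1$. Take probability measures $\mu_0,\mu_1$ and $\eta=c_0\beta/48$. By (7), $H^2(\mu_0,\mu_1)\ge c_0$ implies $D^*\ge3\eta^2B$. Theorem 2.1 gives $\rho^{\rm det}_{n,d}\ge3\eta^2B$.

**Step 5: estimation.** Put $L=qd$, and suppose $n\le K/(4800L^2)$. Apply Lemma D.1 with $\mu$ uniform on the code and

$$
\eta=\frac\beta{192},\qquad\xi=\frac\eta6,\qquad\tau=\frac1{200nL^2},\qquad\lambda=(1-\eta)\delta_a,\qquad P_0=\lambda+\eta\mu .
$$

We have $\Phi(P_0)=0$ and $\mathbb E\|\Xi_--P_0\|_1\le6\xi\eta$. Lemma A.1 therefore gives $\mathbb E\Phi(\Xi_-)\le3B\eta^2$.

The expected number of atoms of $\Xi_+$ is at most $2\eta/s=12/\tau\le K/2$. Each codeword that receives no atom contributes $1/K$ to the sum in (7). Thus

$$
\mathbb E\Phi(\Xi_+)\ge\frac{\eta\beta B}{16}-6B\eta^2=6B\eta^2 .
$$

Since $n\le q^d$, the factor $\sqrt{nL}\,2^{-L}$ tends to zero. Lemma D.1 gives $\mathcal R_{n,d}\ge B\eta^2/4$ for large $d$.

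For both kinds of rule, $B$ is proportional to $d$. With the values of $K$ from Step 2, the conditions on $n$ in Steps 4 and 5 hold eventually below the stated thresholds. This proves the lower bounds in parts 2 and 3. ∎
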